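# THE FORK-DRIVEN INDEPENDENCE TESTING (FIT) ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Path-Driven Independence Testing (PIT) algorithm is a sound and complete method for learning the structure of a Bayesian network. Its bound on the number of conditional independence (CI) tests is $N^{s+2}$, where $N$ is the number of variables and $s$ counts neighbors joined by paths. We show that only one kind of path has to enter the cost: a *fork* $X\leftarrow Z\to Y$ between two adjacent variables. If every edge has at most $c$ forks, our *Fork-Driven Independence Testing (FIT) Algorithm* uses $N^2+N2^c$ tests in expectation, up to logarithmic factors, and this is optimal. FIT is always correct, does not need to know $c$, and places no restriction on degrees or density. For every fixed $s$, it lowers $N^{s+2}$ to $O(N^2\log^3N)$. It attains the same bound on all triangle-free networks, where the best earlier bound we know of is $O(N^4)$.

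## 1 INTRODUCTION

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG). Constraint-based structure learning recovers the equivalence class of this DAG from CI tests, and its cost is measured by the number of tests. For the PC algorithm, this number is exponential in the maximum degree (Spirtes et al., 2000).

PIT (Anonymous) prunes the search of PC. When examining a pair of variables, it conditions only on neighbors of one that can reach the other. Its main theorem states that the pruned search is still sound and complete. The accompanying bound is $N^{s+2}$, where $s$ is the largest number of such neighbors.

Three other results give the strongest general guarantees we know of.

- MARVEL (Mokhtarian et al., 2021) removes one variable at a time. It uses $O(N^2+Nd^22^d)$ tests, where $d$ is the maximum in-degree.
- RSL (Mokhtarian et al., 2022) uses $O(N^2+Nd^{m+1})$ tests when given a bound $m$ on the clique number.
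- GAS (Franquesa Monés et al., 2026), which builds on Shiragur et al. (2024), uses $N^{O(\omega)}$ tests. Here $\omega$ is the size of the largest undirected clique in the graph representing the equivalence class.

None of these bounds is close to quadratic once in-degrees are large.

In this paper, we prove soundness and completeness together with the bound

$$\tilde O\big(\min\{\,N^2+N2^c,\ \ (c+2)^2N^2+N(c+2)^{\omega+3}\,\}\big).$$

Here $c$ is the largest number of common parents of two adjacent nodes, and $\tilde O$ hides powers of the logarithm of its argument. We always have $c\le s$ and $c\le d$, and $c$ can be zero in a graph with $N^2/4$ edges. Thus $c$ replaces $d$ in the exponent of MARVEL's bound, and $c+2$ replaces $N$ in the base of GAS's bound.

Recursive removal and the exhaustive search of small Markov blankets come from MARVEL. Testing inside a blanket after deleting a few of its nodes comes from RSL. Our final certification follows Chickering (2002) and Zhang et al. (2024). The new part is a way to handle large blankets at nearly linear amortized cost per removed node. It uses two standard tools: a shared random ranking, as in min-wise hashing (Broder, 1997), and the set-packing argument of Corrádi (1969).

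## 2 BACKGROUND

Let $\mathcal X=\{X_1,\dots,X_N\}$, $N\ge2$, have joint distribution $P$. Lowercase letters also denote nodes. In a DAG, $\mathrm{Pa}(v)$ is the set of parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ is its *family*. A *sink* is a node without children. A set is *ancestral* if it contains the parents of its members. A DAG is a *P-map* for $P$ if its d-separations are exactly the conditional independencies of $P$.

**Assumption 1** *The distribution $P$ has a P-map $\mathcal G$.*

This is also the assumption of PIT. A CI test asks an oracle whether $x\perp y\mid Z$. For distinct $x,y\in C$, we write

$$\langle x,y\rangle_C\quad\text{for the statement}\quad x\perp y\mid C\setminus\{x,y\}.$$

We use the following standard facts.

- **(F1)** The *moral graph* joins any two nodes that lie in a common family. We have $x\perp y\mid Z$ if and only if $Z$ separates $x$ from $y$ in the moral graph of the smallest ancestral set containing $Z\cup\{x,y\}$. In particular, a node is independent of any non-parent predecessor in a topological order, given its parents and any other predecessors (Lauritzen, 1996).
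- **(F2)** Two DAGs are equivalent if and only if they have the same skeleton and immoralities (Verma & Pearl, 1990). This holds if and only if they are connected by reversals of *covered* edges, that is, edges $x\to y$ with $\mathrm{Pa}(y)=\mathrm{Fa}(x)$ (Chickering, 1995).
- **(F3)** The *P-map class PDAG* directs exactly the edges on which all P-maps agree. Its undirected components are chordal, and all nodes of a component have the same parents outside it. Every P-map orients each component without immoralities (Andersson et al., 1997).

Let $\omega\ge1$ be the largest size of a clique in an undirected component. A candidate structure can be certified as follows.

**Lemma 1** *(Based on (Chickering, 2002)) A DAG $\mathcal H$ with a given topological order is a P-map for $P$ if and only if both conditions hold:*

*(a) $v\perp y\mid\mathrm{Pa}_{\mathcal H}(v)$ for every node $v$ and every non-parent $y$ preceding $v$;*

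*(b) $\langle x,v\rangle_{\mathrm{Fa}_{\mathcal H'}(v)}$ fails for every edge $x\to v$ of every DAG $\mathcal H'$ equivalent to $\mathcal H$.*

**Example 1** *Fix $k$. Let $X_i\to X_j$ whenever $0<j-i\le k$, and make $X_N$ a child of all other nodes. No set of fewer than $k$ nodes separates any pair. PC and PIT therefore perform $\Omega(N^{k+1})$ tests before deleting their first edge. The in-degree is $N-1$.*

**Example 2** *Let $X_i\to X_j$ whenever $j-i$ is positive and odd. The skeleton is complete bipartite. Every neighbor of one end of an edge can reach the other end, so PIT performs exponentially many tests.*

## 3 THE FORK-DRIVEN INDEPENDENCE TESTING (FIT) ALGORITHM

### 3.1 THE IDEA

PIT calls a path of length two between two nodes a short covering path. We count only the short covering paths that pass through a common parent, and only for adjacent pairs.

**Definition 1 (Fork number)** *The fork number of $\mathcal G$ is*

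$$c=\max_{u\to v}|\mathrm{Pa}(u)\cap\mathrm{Pa}(v)|,$$

*with $c=0$ if there are no edges.*

Note that $\omega\le c+2$, and that $c=0$ exactly when the skeleton is triangle-free.

FIT repeatedly removes a sink. Fix a topological order of $\mathcal G$, and let $U$ be an ancestral set, to be thought of as the nodes not yet removed.

**Definition 2 (Blanket, head, witness)** *Let $u\in U$.*

- *The blanket $C$ of $u$ is the union of the families of $u$ and of its children in $U$.*
- *The head $z$ of $u$ is the last node among $u$ and these children.*
- *The node $u$ is terminal if it is a sink in some P-map of the marginal on $U$.*
- *A witness against $(u,C)$ is a true statement $x\perp y\mid Z$ with $x,y\in C$ and $u\in Z\cup\{x,y\}$.*

By (F1), $C$ consists of $u$ and the nodes $y$ for which $\langle u,y\rangle_U$ fails. The head is unknown to the algorithm. The next two lemmas show that witnesses characterize non-terminal nodes, and say where to look for them. All proofs are in the Appendix.

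**Lemma 2** *All P-maps have the same fork number. If $u$ is terminal, then there is no witness against $(u,C)$, and $|C\cap\mathrm{Pa}(v)|\le c+1$ for every child $v\notin U$ of $u$.*

**Lemma 3** *Let $u$ have blanket $C$ and head $z$.*

*(i) $\langle z,y\rangle_C$ holds for every $y\in C\setminus\mathrm{Fa}(z)$.*

*(ii) If $u$ is not terminal, then some $\langle x,y\rangle_{C\setminus R}$ holds with $u\notin R$ and $|R|\le\omega$.*

*(iii) Suppose that $z\ne u$ and $\mathrm{Fa}(z)=C$. Let $Y\subseteq C\setminus\{z\}$ contain $u$ and have at least $c+2$ nodes. Then some $\langle w,y\rangle_{C\setminus\{z\}}$ holds with $y\in Y$.*

These lemmas confine the exponential search to blankets of size at most $c+2$. Three obstacles remain before the rest of the cost is nearly quadratic.

First, updating all blankets after each removal can take $\Theta(N^3)$ tests in total. By Lemma 2, however, we may postpone the update of $u$ while its blanket retains many parents of a removed child.

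Second, a node may have to be re-examined each time it loses a child. If the family of its head fills most of its blanket, the blanket shrinks by a constant factor before the next examination. Otherwise a few random nodes yield a witness at the head, and the other parents of the head can reuse it.

Third, a non-terminal node can look almost like a sink, because the family of its head may miss very few nodes of $C$. We must then try the members of $C$ as possible heads. A member that is tried without success is a parent of the true head, so it has few parents in $C$. It need not be tried again for any blanket that overlaps $C$ substantially.

### 3.2 THE ALGORITHMS

Algorithm 1 takes guesses $b\ge2$ and $r\ge1$, which are meant to bound $c+2$ and $\omega$. It stores every independence that it finds. Put

$$L=\lceil2\ln N\rceil+3,\qquad \mu(C)=\frac{|C|^2}{32N}.$$

The "first $k$ nodes" of a set are taken in the random ranking drawn in line 1. If the set has fewer than $k$ nodes, all are taken.

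---

**Algorithm 1: Eliminate$(b,r)$**

**Output:** A DAG $\mathcal H$, or failure

1. Draw a uniformly random ranking of $\mathcal X$. Set $U=\mathcal X$.
2. For each $u$, set $M(u)=\{y:\langle u,y\rangle_{\mathcal X}\text{ fails}\}$ and create an empty list $\mathcal L(u)$.
3. While $U\neq\emptyset$, perform a *round*. In a round, go through $u\in U$ in order of index:
   - **(a)** For each removed $v$ with $u\in\mathrm{Pa}_{\mathcal H}(v)$ and $(u,v)$ not yet cleared, make a *pass*. Test $\langle u,y\rangle_U$ for the nodes $y\in M(u)\cap\mathrm{Pa}_{\mathcal H}(v)$ one at a time, deleting $y$ from $M(u)$ if it holds. As soon as $b-1$ statements in the pass fail, move to the next $u$. If this does not happen, mark $(u,v)$ *cleared*.
   - **(b)** Set $C=M(u)\cup\{u\}$. If a stored independence is a witness against $(u,C)$, move to the next $u$.
   - **(c)** Run Check$(u,C)$. If it finds no independence, set $\mathrm{Pa}_{\mathcal H}(u)=M(u)$, delete $u$ from $U$ and from every $M(\cdot)$, and end the round.
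4. Fail if some round removes no node. Otherwise return $\mathcal H$.

---

**Algorithm 2: Check$(u,C)$**

1. If $|C|\le b$, test all statements $\langle x,y\rangle_{C\setminus R}$ with $R\subseteq C\setminus\{u\}$ and $|R|\le r$, and return.
2. Test all statements $\langle x,y\rangle_C$ with $y$ among the first $2L$ nodes of $C$. After completing them, return if any holds.
3. Do the same with the first $\lceil32LN/|C|\rceil$ nodes of $C$.
4. For each $x\in C\setminus\{u\}$:
   - Skip $x$ if some $C'\in\mathcal L(x)$ has $|C\cap C'|>\mu(C)+\mu(C')+b$.
   - Otherwise *scan* $x$. Choose $Y\subseteq C\setminus\{x\}$ with $u\in Y$ and $|Y|=b$. Test all $\langle x,y\rangle_C$, and all $\langle w,y\rangle_{C\setminus\{x\}}$ with $y\in Y$.
   - Return if any of these holds. Otherwise append $C$ to $\mathcal L(x)$.

---

Every independence found by Check is a witness against $(u,C)$.

Algorithm 3 searches over the guesses and certifies the result. Define

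$$F(b,r)=N^2(\log^3N+b^2)+Nb^2\min\{2^b,\,b^{r+1}\},$$

and let $\kappa$ be the absolute constant of Lemma 4 below.

---

**Algorithm 3: The Fork-Driven Independence Testing (FIT) Algorithm**

**Input:** The variables $\mathcal X$ and a CI oracle for $P$

**Output:** A partially directed acyclic graph

For $T=1,2,4,\dots$, and for each $r\ge1$ with $r^2F(2,r)\le T$:

1. Let $b$ be the largest integer with $r^2F(b,r)\le T$.
2. Run Eliminate$(b,r)$ afresh, and apply the distinct tests of Lemma 1 to its output $\mathcal H$. Abandon the attempt if it fails or would exceed $\kappa F(b,r)$ tests.
3. If $\mathcal H$ is certified, return the PDAG of its equivalence class.

---

### 3.3 EXAMPLES

**Example 1 (revisited)** *Here $c=k$. Take $b=k+2$ and $N$ large. In the first round, every blanket is $\mathcal X=\mathrm{Fa}(X_N)$, so lines 2 and 3 of Check find nothing. The scan of $X_N$ finds an independence among the other variables. This single statement is a witness against every node except $X_N$, which is then removed.*

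**Example 2 (revisited)** *Here $c=0$. Take $b=2$. After $X_N$ is removed, retesting all pairs of its parents would take $\Theta(N^2)$ tests. All these parents except $X_{N-1}$ still share the child $X_{N-2}$. Step (a) therefore sets each of them aside after at most two tests.*

### 3.4 SOUNDNESS, COMPLETENESS, AND COMPLEXITY

**Theorem 1** *Let $P$ have a P-map with fork number $c$. Algorithm 3 always terminates and outputs the P-map class PDAG for $P$. Its expected number of CI tests is*

$$O\big(\omega^2F(c+2,\omega)\big).$$

*In particular, this number is $\tilde O(N^2+N2^c)$, and it is $O(N^2\log^3N)$ for every fixed $c$. If bounds $b\ge c+2$ and $r\ge\omega$ are known, $O(F(b,r))$ expected tests suffice.*

The theorem rests on the following lemma.

**Lemma 4** *There is an absolute constant $\kappa$ with the following property. If $b\ge c+2$ and $r\ge\omega$, then with probability at least $3/4$, Algorithm 1 returns a P-map and uses, together with the certification, at most $\kappa F(b,r)$ tests.*

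Table 1 compares the guarantees. In-degrees are unbounded in all three columns.

**Table 1: Worst-case bounds on the number of CI tests.**

| METHOD | FIXED $s$ | TRIANGLE-FREE | FIXED $c$ |
|---|---|---|---|
| PIT | $N^{s+2}$ | exponential | exponential |
| MARVEL | exponential | exponential | exponential |
| RSL | $N^{O(s)}$ | $N^4$ | $N^{c+4}$ |
| GAS | $N^{O(s)}$ | $N^{O(1)}$ | $N^{O(c+1)}$ |
| FIT (expected) | $N^2\log^3N$ | $N^2\log^3N$ | $N^2\log^3N$ |

The lower bound of Mokhtarian et al. (2021) carries over to the fork number. It shows that $\tilde O(N^2+N2^c)$ is optimal up to logarithmic factors.

**Proposition 1** *(Based on (Mokhtarian et al., 2021)) Let $2\le b\le N$. Every sound and complete algorithm performs $\Omega(N^2+Nb2^b)$ tests on some DAG with fork number at most $b-2$.*

One might instead hope to bound the other kinds of short covering paths, or to extend PIT's result on forests to skeletons of bounded treewidth. Even together, these restrictions do not give an exponent of $N$ that is independent of the parameter.

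**Proposition 2** *Fix $k\ge3$. Consider DAGs with out-degree at most $2k+2$ and skeleton treewidth at most $2k+3$. In such a DAG, any two nodes have $O(k)$ short covering paths that are not forks. For infinitely many $N$, every sound and complete algorithm performs $\Omega(N^{k/2-1})$ expected tests on some DAG in this class.*

## 4 CONCLUSION

FIT is sound and complete under the same assumption as PIT, and its number of tests is optimal in terms of the fork number, up to logarithmic factors. When the fork number is bounded, long paths, large in-degrees and high density cost only logarithmic factors beyond $N^2$.

The results concern an exact oracle, and we report no experiments. Some conditioning sets are large, which would matter with finite samples. For bounded in-degree, MARVEL's bound is better by logarithmic factors. FIT also need not use fewer tests than PIT on every instance, although alternating the two costs at most about twice the cheaper one. Removing the logarithmic factors and the randomization are left for future work.

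## A APPENDIX

We repeatedly use the following *replacement property*. If $U$ is ancestral in a P-map $\mathcal G$, then replacing $\mathcal G[U]$ by any P-map of the marginal on $U$ gives a P-map for $P$. Indeed, no edge enters $U$, so the result is acyclic and has the same skeleton and immoralities.

**Proof of Lemma 1.** A P-map satisfies (a) by (F1), and (b) because adjacent nodes cannot be separated.

Conversely, suppose (a) and (b) hold. A node is d-separated from a set whenever it is d-separated from each member. Hence (a) gives the ordered local Markov property, and every d-separation of $\mathcal H$ holds in $\mathcal G$. Theorem 4 of Chickering (2002) states that in this case $\mathcal G$ can be transformed into $\mathcal H$, through DAGs, by covered edge reversals and edge additions.

Suppose an addition occurs. Let the last one add $x\to v$ and produce $\mathcal H'$, which is equivalent to $\mathcal H$. Neither operation creates a d-separation, so all d-separations of $\mathcal H'$ without this edge hold in $P$. One of them is $\langle x,v\rangle_{\mathrm{Fa}_{\mathcal H'}(v)}$, contradicting (b). So only reversals occur, and $\mathcal H$ is a P-map. $\square$

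**Proof of Lemma 2.** Reverse a covered edge $x\to y$. The common parents of $x$ and $y$ do not change. Only $x$ gains a parent, namely $y$. The count can therefore increase only on an edge $x\to w$ with $y\to w$. The new count of that edge equals the old count of $y\to w$. Thus $c$ does not increase, and by symmetry and (F2) it is invariant.

If $u$ is terminal, the replacement property gives a P-map in which $\mathrm{Fa}(u)=C$ and the nodes outside $U$ keep their parents. Two nodes $x,y\in C$ either include $u$ and are adjacent, or form a collider $x\to u\leftarrow y$. So there is no witness. In this P-map, the edge $u\to v$ has $|C\cap\mathrm{Pa}(v)|-1$ common parents, which gives the last claim. $\square$

**Proof of Lemma 3.** The head $z$ is the last node of $C$, and $\mathrm{Fa}(z)\subseteq C$. So (i) follows from (F1).

List the children of $u$ in $U$ from last to first as $z_1,\dots,z_m$, and put $z_{m+1}=u$. Always $\mathrm{Fa}(z_i)\subseteq C\setminus\{z_1,\dots,z_{i-1}\}$. Let $j\ge0$ be the largest index such that equality holds for all $i\le j$.

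The nodes $z_1,\dots,z_j$ form a clique and have the same parents outside it. Consecutive ones are joined by covered edges, so covered reversals can put them in any order. Hence $j\le\omega$. If $j=m+1$, we can put $u$ last, and $u$ is terminal.

Suppose now that $j\le m$. Put

$$A=C\setminus\{z_1,\dots,z_j\},\qquad B=\bigcup_{i>j}\mathrm{Fa}(z_i)\subseteq A.$$

*Case 1: $B=A$.* Then $z_{j+1}$ is the last node of $A$. So $\langle z_{j+1},y\rangle_A$ holds for all $y\in A\setminus\mathrm{Fa}(z_{j+1})$. This set is nonempty by the choice of $j$.

*Case 2: $B\ne A$.* The nodes $z_1,\dots,z_j$ are children of every node of $A$, so none is an ancestor of $A$. The blanket of $u$ in the smallest ancestral set containing $A$ is therefore $B$. By (F1), $\langle u,w\rangle_A$ holds for all $w\in A\setminus B$.

This proves (ii) with $R=\{z_1,\dots,z_j\}$.

In (iii), we have $m\ge1$, $j\ge1$ and $|C|>c+2$. If $j\ge2$, the edge $z_2\to z_1$ would have $|C|-2>c$ common parents. So $j=1$ and $A=C\setminus\{z\}$. In Case 2 we are done, since $u\in Y$. In Case 1, both $z_2$ and all its parents are parents of $z$. Hence $|\mathrm{Fa}(z_2)|\le c+1$, and $Y$ contains a node outside $\mathrm{Fa}(z_2)$. $\square$

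**Proof of Lemma 4.**

*Step 1: the ideal run.* Consider the process that repeatedly removes the terminal node of least index and assigns it the rest of its blanket as parents. Deleting a sink of a P-map leaves a P-map of the marginal, so the process is well defined. By the replacement property and induction, it builds a P-map.

From now on, let $\mathcal G$ be this P-map, with the reverse removal order as its topological order. Each remaining set $U$ is ancestral in $\mathcal G$. The blanket of $u$ only shrinks, and it changes only when a child of $u$ is removed. If $u$ has children in $U$, its head is the first of them to be removed. None of these objects depends on the random ranking.

For each round of the ideal run and each remaining node, with blanket $C$ and head $z$, put $g=|C\setminus\mathrm{Fa}(z)|$. If $g>0$, let $y^*$ be the first node of $C\setminus\mathrm{Fa}(z)$ in the ranking. Call the ranking *good* if, in all these cases,

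$$y^*\text{ is among the first }\lceil L|C|/g\rceil\text{ nodes of }C,\qquad \mathrm{rank}(y^*)\le\lceil LN/g\rceil. \tag{1}$$

The first $k$ of $n$ randomly ordered elements avoid $g$ specified ones with probability at most $e^{-kg/n}$. There are at most $N^2$ cases. So the ranking is good with probability at least $1-2N^2e^{-L}\ge3/4$. Assume from now on that it is good.

*Step 2: the algorithm follows the ideal run.* We argue by induction along the execution.

The set $M(u)\cup\{u\}$ always contains the blanket of $u$, and it equals the blanket whenever step (b) is reached. To see this, suppose $y\in U$ has left the blanket. This happened when the last remaining common child $v$ of $u$ and $y$ was removed. The pass that cleared $(u,v)$ came later, so $y$ has been deleted from $M(u)$.

By Lemma 2 and $b-1\ge c+1$, a terminal node passes steps (a), (b) and (c). It remains to show that Check finds a witness for every non-terminal node. For $|C|\le b$, this is Lemma 3(ii). For $|C|>b$, consider any check that reaches line 4. We establish three properties.

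First, by (1) and Lemma 3(i), line 3 would have found a witness unless

$$|C\setminus\mathrm{Fa}(z)|\le\mu(C). \tag{2}$$

Second, if $z\ne u$, then scanning $z$ finds a witness. This follows from Lemma 3(i) when $\mathrm{Fa}(z)\neq C$, and from Lemma 3(iii) otherwise. Scanning a node outside $\mathrm{Fa}(z)$ also finds one, by Lemma 3(i). Since $u$ is never scanned,

$$C\text{ is appended to }\mathcal L(x)\text{ only if }x\in\mathrm{Pa}(z). \tag{3}$$

Third, the head is never skipped. Let $C'\in\mathcal L(z)$ come from an earlier check with head $z'$. By (3), $z\to z'$, so $|\mathrm{Fa}(z)\cap\mathrm{Fa}(z')|\le c+1$. Applying (2) to both checks gives

$$|C\cap C'|\le\mu(C)+\mu(C')+c+1,$$

which is below the threshold for skipping.

A non-terminal node has $z\ne u$. Its check therefore finds a witness, at the latest when $z$ is scanned. This completes the induction, and the output is $\mathcal G$.

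*Step 3: maintaining blankets.* Initialization takes $O(N^2)$ tests. In step (a), each independent answer deletes an element of some $M(u)$, so there are at most $N^2$ such answers. Each pass has fewer than $b$ dependent answers. There is at most one completed pass per edge, and at most one interrupted pass per node and round. The total is $O(bN^2)$.

*Step 4: checks with $|C|\le4b$.* A check either removes $u$ or stores a witness against $(u,C)$. So successive checks of the same node have strictly decreasing blankets.

A check of size $n\le b$ takes at most $n^2\min\{2^n,n^r\}$ tests. A check of size between $b+1$ and $4b$ takes $O(b^3)$. Summing over sizes and nodes gives

$$O\big(Nb^2\min\{2^b,b^{r+1}\}+Nb^4\big).$$

The first term dominates, since $r\ge1$.

Call each remaining check *light* if $|\mathrm{Fa}(z)|\le|C|/2$, and *heavy* otherwise.

*Step 5: light checks.* Here $g\ge|C|/2$. By (1), line 2 finds and stores $\langle z,y^*\rangle_C$, and the check ends there. Since $\mathrm{rank}(y^*)\le2LN/g$, its cost is at most

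$$2L|C|\le4Lg\le\frac{8L^2N}{\mathrm{rank}(y^*)}.$$

No two light checks have the same pair $(z,y^*)$. Indeed, suppose a later check $(u',C')$ had this pair. Then $z,y^*\in C'$ and $u'\in\mathrm{Fa}(z)\subseteq C$. The stored statement would be a witness against $(u',C')$, so step (b) would have prevented the check.

Summing over all $z$ and $y^*$ bounds the cost of the light checks by

$$N\sum_{i=1}^N\frac{8L^2N}{i}=O(N^2\log^3N).$$

*Step 6: heavy checks shrink geometrically.* Let $(u,C)$ be heavy, and let $(u,C^+)$ be any later check of $u$. The blanket has changed in between, so the head $z$ has been removed. The pair $(u,z)$ has also been cleared, so $|C^+\cap\mathrm{Fa}(z)|<b$. Since $|C|>4b$,

$$|C^+|<|C|/2+b<3|C|/4. \tag{4}$$

Each node thus has $O(\log N)$ heavy checks. Lines 2 and 3 cost $O(LN)$ per check, hence $O(N^2\log^2N)$ in total.

A scan costs $O(b|C|)$. Each check has at most one scan that finds a witness. By (4), these scans cost $O(bN^2)$ in total. Also by (4), all scans in heavy checks with $|C|<4\sqrt{bN}$ cost $O(b\cdot bN)$ per node, hence $O(b^2N^2)$ in total.

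*Step 7: the remaining scans.* Each remaining scan appends a set of size at least $4\sqrt{bN}$ to some list $\mathcal L(x)$. Fix $x$ and a power of two $D$ with $D^2\ge4bN$. Let $C_1,\dots,C_t$ be the entries of $\mathcal L(x)$ with sizes in $[D,2D)$, counted with multiplicity. Since $x$ was not skipped when they were appended,

$$|C_i\cap C_j|\le\frac{2(2D)^2}{32N}+b\le\frac{D^2}{2N}\qquad(i\ne j).$$

Shrink each set to exactly $D$ elements, and let $n_y$ be the number of sets containing $y$. By the Cauchy–Schwarz inequality,

$$\frac{(tD)^2}{N}\le\sum_yn_y^2=\sum_{i,j}|C_i\cap C_j|\le tD+\frac{t^2D^2}{2N}.$$

Hence $t\le2N/D$, and these scans cost $O(bN)$. Summing over $x$ and $D$ gives $O(bN^2\log N)$, which is $O(N^2(b^2+\log^2N))$.

*Step 8: certification.* Condition (a) of Lemma 1 takes at most $N^2$ tests. For (b), by (F3), every family in a P-map consists of a clique $K$ of an undirected component together with the outside parents of that component.

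Components with one node contribute one test per incoming edge, so at most $N^2$ in total. In a larger component, every family has at most $c+2$ nodes. If $|K|\ge2$, this holds because the last two nodes of $K$ have the rest of the family as common parents. If $|K|=1$, it holds because the outside parents are common parents of any edge of the component.

A perfect elimination ordering shows that the components have at most $N2^{\omega-1}$ nonempty cliques altogether. So the larger components contribute at most $Nb^22^\omega$ tests. Finally, $2^\omega\le\min\{2^b,b^{r+1}\}$.

The costs in Steps 3–8 add up to $O(F(b,r))$. $\square$

**Proof of Theorem 1.** By Lemma 1, any output is correct.

The stage with budget $T$ uses at most $\sum_r\kappa T/r^2\le2\kappa T$ tests. Put $T_0=\omega^2F(c+2,\omega)$. Every stage with $T\ge T_0$ includes an attempt with $r=\omega$ and $b\ge c+2$. By Lemma 4, it succeeds with probability at least $3/4$, whatever happened before. The expected cost is therefore

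$$O\Big(T_0\sum_{i\ge0}2^i4^{-i}\Big)=O(T_0).$$

For large enough $T$, this attempt has $b\ge N$. It then uses only line 1 of Check and succeeds for every ranking. So the algorithm always terminates.

The simplified bounds follow from $\omega\le c+2$. If $b$ and $r$ are known, repeat the attempt with these values until it is certified. $\square$

In the two remaining proofs we use that every DAG is a P-map for some distribution (Meek, 1995).

**Proof of Proposition 1.** The empty graph and the graph with the single edge $x\to y$ differ only on tests of the pair $x,y$. So the empty graph requires $\binom N2$ tests.

Next take $\lfloor N/b\rfloor$ disjoint complete DAGs of size $b$, with the remaining nodes isolated. Choose one of these cliques $K$, a pair $x,y\in K$, and a set $S\subseteq K\setminus\{x,y\}$. Reorder $K$ as $S,x,y$, followed by its other nodes, and delete the edge $x\to y$. The only statements that change are $x\perp y\mid Z$ with $Z\cap K=S$. One of them must be tested for each choice. This gives $\lfloor N/b\rfloor\binom b2 2^{b-2}$ tests. All these DAGs have fork number at most $b-2$. $\square$

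**Proof of Proposition 2.** Let $m$ be large, and take $N=m^2+m+1+k$ nodes in the order

$$v_1,\dots,v_{m^2},\ h_0,\dots,h_m,\ t_1,\dots,t_k.$$

Divide the $v$-nodes into consecutive groups $V_1,\dots,V_m$ of size $m$. Add the following edges:

- $v_i\to v_j$ for $0<j-i\le k$;
- $v_i\to h_0$ for all $i$;
- $h_{i-1}\to h_i$, and $v\to h_i$ for all $v\in V_i$, where $1\le i\le m$;
- an edge into each $t_i$ from every earlier node.

The out-degree is at most $2k+2$. For $v_j\in V_i$, form a bag from $v_j,\dots,v_{j+k}$, the nodes $h_0,h_i,h_{i+1}$, and all $t$-nodes, omitting indices that are out of range. These bags give a path decomposition of width at most $2k+3$.

Suppose that $x\perp y\mid Z$. Then neither $x$ nor $y$ is a $t$-node. The set $Z$ contains no $t$-node either, since these are common children of $x$ and $y$. There are two cases.

- *Both are $v$-nodes.* They share the child $h_0$, so $Z$ contains none of $h_1,\dots,h_m$. Also, $Z$ contains $k$ consecutive $v$-nodes, since otherwise a directed path between $x$ and $y$ avoids $Z$.
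- *One is an $h$-node.* In the moral graph of (F1), the $v$-nodes and $h_0$ form a clique. If $Z$ contained no whole group, each $h_i$ among $x,y$ with $i\ge1$ would have a neighbor in this clique outside $Z$. Then $x$ and $y$ would be connected. So $Z$ contains a whole group.

Thus $Z\cap(A\cup B)=A$ for one of at most $m^2+m$ pairs of disjoint sets $A,B$ with $\{|A|,|B|\}=\{k,m\}$.

Now label the nodes uniformly at random. By symmetry, a fixed test reports independence with probability at most

$$(m^2+m)\Big/\binom{m+k}{k}=O(m^{2-k}).$$

Fix the coins of the algorithm, and follow the execution in which every answer is "dependent". For a sufficiently small constant $\varepsilon>0$, the true execution agrees with it on the first $\varepsilon m^{k-2}$ tests with probability at least $3/4$. If that execution stops earlier, its output is correct with probability $O(1/N)$, because the skeleton identifies the set of $t$-nodes. The expected number of tests is therefore $\Omega(m^{k-2})=\Omega(N^{k/2-1})$ on average over labelings, and hence for some labeling. $\square$
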